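# Boosted Gradient Ascent Is Universally Optimal for Utilities with a Concave Term, Offline and Under Stochastic Cumulative Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which approximation guarantees are possible when a nonconcave utility has an additive concave term. Take any convex class of smooth functions that is closed under nonnegative linear substitutions and under adding monotone concave functions. We prove that every guarantee for such a class either needs exponentially many exact queries offline, or is achieved by gradient ascent with gradients sampled on the ray through the current point. In the second case it is achieved online, with one gradient per round and with $O(\sqrt T)$ expected regret and violation of a stochastic cumulative budget. We apply this to a $\rho$-weakly diminishing-returns (DR) submodular function plus a concave function, observed only through their sum. Keeping the optimal coefficient $1-\mathrm e^{-\rho}$ on the first term forces the same loss on the concave term. For $\rho=1$ we find the entire trade-off between the two coefficients.

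**Key words:** online maximization; weakly DR-submodular; non-oblivious gradient; query complexity; regret

## 1 Introduction

In online optimization, a learner chooses a point $x_t$ from a convex set $\mathcal X$ in each of $T$ rounds, and learns about the utility $U_t$ only afterwards. For concave utilities, gradient ascent competes with the best fixed point up to an error $O(\sqrt T)$ [1]. Without concavity even the offline problem is hard, so one competes with a fraction of the best fixed value. When actions consume a limited budget, overspending must also be controlled [2, 3].

Feng, Yang, Zhang, and Zhang [4] studied utilities $U_t=f_t+\theta_t$ with stochastic linear costs and budget $B$. Here $f_t$ is monotone and $\rho$-weakly DR-submodular, and $\theta_t$ is monotone and concave. With $\sqrt T$ gradients of $U_t$ per round, they obtain the fraction $1-\mathrm e^{-\rho}$, regret $O(T^{3/4})$, and violation $O(T^{7/4}/B+\sqrt T)$.

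The fraction matters more than these rates, since any loss in it costs $\Omega(T)$. In Ref. [4] the concave term is discounted as heavily as the submodular one, although it could be maximized exactly on its own. For $\rho=1$, Mitra, Feldman, and Karbasi [5] obtain the same coefficients offline from gradients of the sum. They approach $(1-1/\mathrm e,1)$ using separate gradients of the two terms. Is the loss unavoidable when only the sum is observed? More generally, what is the best guarantee for an arbitrary class of utilities with a concave term, and does online play or a budget lower it?

Questions of this kind have been treated one class at a time. Non-oblivious, or *boosted*, methods average the gradient along the segment from the origin [5–7]. Pedramfar and Aggarwal [8] showed that the underlying inequality, upper-linearizability, suffices for small regret. Lower bounds hide a set of coordinates by a smoothing designed for the class in question [9–12]. In particular, $1-\mathrm e^{-\rho}$ is optimal for weakly DR-submodular functions [10, 12]. Chen et al. [13] recently proved a duality between first-order inequalities and hard instances for nonnegative DR-submodular functions on down-closed sets. For other nonconvex classes, the offline and online problems can be separated [14].

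In this work, we prove one converse for all convex classes that are closed under nonnegative linear substitutions and under adding a monotone concave term.

1. **Universal optimality (Theorem 1).** Any guarantee that some offline algorithm achieves with $\mathrm e^{o(n)}$ queries is achieved by boosted gradient ascent. This holds online, with one gradient per round and $O(\sqrt T)$ regret and violation for every budget. The utilities need not be monotone or submodular. As a consequence, guarantees for different monotone classes can always be combined when the summands are observed separately.
2. **The model of Ref. [4] (Theorem 2).** With access to the sum only, the pair $(1-\mathrm e^{-\rho},1-\mathrm e^{-\rho})$ is Pareto optimal. If $f$ is given up entirely, the best coefficient of $\theta$ is exactly $1-(1-\rho)/(1+\sqrt{1-\rho})^2$.
3. **Submodular plus concave (Theorem 3).** For $\rho=1$ we determine all attainable pairs of coefficients, both with feasible queries and with unrestricted queries.

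The algorithm combines the boosting of Refs. [7, 8] with the empirical constraint of Refs. [3, 4]. Our separation argument parallels that of Ref. [13]. The hidden set and the slowly varying cutoff follow Vondrák [9], and Ref. [12] also uses a concave correction, depending on the total mass.

The main new ingredient is Lemma 3. It shows that, for an arbitrary smooth function of two variables with small first-order asymmetry, the whole smoothing error can be absorbed into a small entropy-like concave term. No structure of the class is then needed.

## 2 Preliminary

We write $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. The coordinatewise order is $\preceq$, and $\mathcal P_S$ is the Euclidean projection onto $S$. The total mass of a measure $w$ is $\|w\|$.

Functions are defined on $\mathbb R_+^n$, and $C^2$ includes continuity of the derivatives up to the boundary. A function $f$ is monotone if $\nabla f\succeq0$. For $\rho\in(0,1]$, a monotone $f$ is $\rho$-weakly DR-submodular if $\nabla f(x)\succeq\rho\nabla f(y)$ whenever $x\preceq y$.

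By the chain rule, this property is preserved by $x\mapsto Mx$ for any entrywise nonnegative matrix $M$. It is also preserved by applying a smooth nondecreasing concave map to each coordinate. Both operations preserve monotone concave functions too. The second extends such functions from a box to the orthant without changing them on a slightly smaller box.

For $\varphi\in C^2(\mathbb R_+^2)$ with variables $(u,v)$, put
$$d_\varphi(z)=\varphi_v(z,0)-\varphi_u(z,0).$$
We call $\varphi$ *flat* if it is constant outside a bounded set.

## 3 Problem Model

The action set $\mathcal X\subseteq\mathbb R_+^n$ is compact and convex, contains $0$, and lies in the ball of radius $D$ about $0$. The utilities $U_1,\dots,U_T$ are fixed in advance and unknown. The cost vectors $c_t\succeq0$ are i.i.d. with unknown mean $c$ and satisfy $\|c_t\|\le C$. The budget is $B>0$.

After acting in round $t$, the learner sees $c_t$ and may query $U_t$ in the region $R\mathcal X$, on which $\|\nabla U_t\|\le G$. We call $R\in[1,\infty]$ the *reach*. The case $R=1$ allows feasible queries only, as in Ref. [4]. For $R=\infty$ the region is all of $\mathbb R_+^n$.

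A guarantee is specified by pairs $(U,V)$, where $U$ is the utility and $V$ is the benchmark to compete with. For example, an approximation ratio $r$ corresponds to the pairs with $V\le rU$. The learner has no access to $V$.

**Assumption 1** The class $\mathcal F=(\mathcal F_n)_{n\ge1}$ consists of pairs $(U,V)$, with $U\in C^2(\mathbb R_+^n)$ and $V:\mathbb R_+^n\to\mathbb R$, and has the following properties.

(1) Each $\mathcal F_n$ is nonempty and convex.

(2) If $(U,V)\in\mathcal F_n$ and $M\in\mathbb R_+^{n\times m}$, then $(U\circ M,V\circ M)\in\mathcal F_m$.

(3) If $(U,V)\in\mathcal F_n$ and $\theta\in C^2(\mathbb R^n_+)$ is nonnegative, monotone, and concave, then $(U+\theta,V)\in\mathcal F_n$.

Our main example is the class $\mathcal S(\rho,\alpha,\beta)$, for $\alpha,\beta\in[0,1]$, of all pairs
$$(f+\theta,\,V)\quad\text{with}\quad V\le\alpha f+\beta\theta .$$
Here $f$ and $\theta$ are nonnegative monotone $C^2$ functions, $f$ is $\rho$-weakly DR-submodular, and $\theta$ is concave. Assumption 1 still holds if $f$ ranges over any other convex family closed under nonnegative linear substitutions.

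**Definition 1** Let $(U_t,V_t)\in\mathcal F_n$ and $\tilde{\mathcal X}=\{x\in\mathcal X:\langle c,x\rangle\le B/T\}$. The regret and the constraint violation are
$$\mathcal R_T=\sup_{y\in\tilde{\mathcal X}}\sum_{t=1}^TV_t(y)-\sum_{t=1}^TU_t(x_t),\qquad \mathcal C_T=\sum_{t=1}^T\langle c,x_t\rangle-B.$$

We compare this with an offline problem that has no budget and a much stronger oracle. As in Ref. [11], a *local query* reveals $U$ on an arbitrarily small neighborhood of a point of the query region. In particular, it reveals the exact value, gradient, and Hessian.

**Definition 2** The class $\mathcal F$ is *attainable* if, for all $G,\varepsilon>0$, some randomized algorithm with $\mathrm e^{o(n)}$ local queries returns $x\in\mathcal X$ with
$$\mathbb E\,U(x)\ge\sup_{\mathcal X}V-\varepsilon .$$
This is required for every $\mathcal X$ with $D=1$ and every $(U,V)\in\mathcal F_n$ with $\|\nabla U\|,\|\nabla^2U\|\le G$ on the query region. Computation is unlimited.

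**Definition 3** A *certificate* for $\mathcal F$ consists of a probability measure $\nu$ on $[0,1]$ and a finite nonnegative measure $w$ with bounded support in $[0,R]$, such that
$$V(y)\le\int U(zx)\,\mathrm d\nu(z)+\int\langle\nabla U(zx),y-x\rangle\,\mathrm dw(z)\tag{1}$$
for all $n$, all $(U,V)\in\mathcal F_n$, and all $x,y\in\mathbb R_+^n$.

**Observation 1** (1) Formula (1) is equivalent to its two-variable case
$$V(0,1)\le\int\varphi(z,0)\,\mathrm d\nu(z)+\int d_\varphi\,\mathrm dw\qquad\text{for all }(\varphi,V)\in\mathcal F_2.\tag{2}$$
To recover Formula (1), substitute $(u,v)\mapsto ux+vy$.

(2) Every certificate has $\|w\|\le1$. To see this, add $\lambda u$ to $\varphi$ in Formula (2) and let $\lambda\to\infty$.

(3) If the utilities are monotone, $\nu$ can be replaced by the unit mass at $1$.

## 4 Proposed Algorithm

The algorithm depends on the class only through the two measures of a certificate.

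**Algorithm 1** Boosted gradient ascent with an empirical budget constraint

**Input:** $\mathcal X$, $T$, $B$, the bounds $C,D,G$, and a certificate $(\nu,w)$.

**Output:** Actions $\{x_t\}_{t\in[T]}$.

Act $x_1=0$ and observe $c_1$. Then, for each $m=1,2,4,\dots$ with $m<T$:

1. Set $\tilde c_m=\frac1m\sum_{i=1}^mc_i$ and $\mathcal X_m=\{x\in\mathcal X:\langle\tilde c_m,x\rangle\le B/T+CD/\sqrt m\}$. Restart at $p_{m+1}=0$.
2. For $t=m+1,\dots,\min\{2m,T\}$:
   - Draw $\tau_t\sim\nu$, act $x_t=\tau_tp_t$, and observe $c_t$.
   - Draw $z_t\sim w/\|w\|$ and set $g_t=\|w\|\nabla U_t(z_tp_t)$. If $w=0$, set $g_t=0$.
   - Set $p_{t+1}=\mathcal P_{\mathcal X_m}\big(p_t+\frac{D}{G\sqrt m}\,g_t\big)$.

## 5 Performance Analysis

**Lemma 1** Given a certificate, Algorithm 1 satisfies
$$\mathbb E[\mathcal R_T]\le6GD\sqrt T,\qquad\mathbb E\big[[\mathcal C_T]_+\big]\le7CD\sqrt T.\tag{3}$$

**Proof** Fix $y\in\tilde{\mathcal X}$ and a phase $m$. Put $b=B/T$, $r=CD/\sqrt m$, and $\xi=\langle\tilde c_m-c,y\rangle$. Each $\langle c_i,y\rangle$ lies in $[0,CD]$ and has mean at most $b$, so $\mathbb E\xi^2\le CDb/m$. The point
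$$y'=\frac{b+r}{b+\max\{\xi,r\}}\,y$$
belongs to $\mathcal X_m$. Since $[\xi-r]_+\le\xi^2/(4r)$,
$$\mathbb E\|y-y'\|\le\frac Db\,\mathbb E[\xi-r]_+\le\frac D{4\sqrt m}.$$

Let $\eta=D/(G\sqrt m)$. The projection is nonexpansive and $\|g_t\|\le G$, so
$$2\eta\langle g_t,y'-p_t\rangle\le\|p_t-y'\|^2-\|p_{t+1}-y'\|^2+\eta^2G^2.$$
Summing over the phase gives $\sum_t\langle g_t,y'-p_t\rangle\le GD\sqrt m$.

By Formula (1), $\mathbb E[V_t(y)-U_t(x_t)]\le\mathbb E\langle g_t,y-p_t\rangle$. The phase therefore contributes at most $\frac54GD\sqrt m$ to the expected regret. Round 1 contributes at most $GD$, by Formula (1) at $x=0$.

For the costs, $\langle c,x_t\rangle\le\langle c,p_t\rangle\le b+r+D\|\tilde c_m-c\|$ and $\mathbb E\|\tilde c_m-c\|\le C/\sqrt m$. The phase thus contributes at most $2CD\sqrt m$ to the expected positive violation. Both bounds follow from $\sum_m\sqrt m\le3.5\sqrt T$. □

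We now turn to the converse. If there is no certificate, some two-variable function has a large benchmark in a direction that looks unpromising to first order.

**Lemma 2** Let $\mathcal A\subseteq\mathcal F_2$ be convex. If $R=\infty$, assume that its utilities are flat. Then at least one of the following holds.

(1) Some probability measure $\nu$ on $[0,1]$ and some finite measure $w\ge0$ on $[0,R]\cap\mathbb R$ satisfy the inequality in Formula (2) throughout $\mathcal A$.

(2) There are $(\varphi,V)\in\mathcal A$ and $\delta>0$ such that
$$d_\varphi<\delta\ \text{ on }[0,R]\cap\mathbb R,\qquad\max_{0\le z\le1}\varphi(z,0)+12\delta\le V(0,1).\tag{4}$$

**Proof** The set $\mathcal K$ of pairs $(\nu,w)$ with $\|w\|\le12$ is convex and weak-* compact. For each member of $\mathcal A$, the right side of Formula (2) minus its left side is a continuous affine function $\Lambda$ on $\mathcal K$. When $R=\infty$, continuity holds because $d_\varphi$ has compact support.

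If (1) fails, the open sets $\{\Lambda<0\}$ cover $\mathcal K$. Choose a finite subcover, given by $\Lambda_1,\dots,\Lambda_J$. The image of $\mathcal K$ under $(\Lambda_1,\dots,\Lambda_J)$ is compact, convex, and disjoint from $\mathbb R_+^J$. By strict separation, some convex combination of the $\Lambda_j$ is negative on all of $\mathcal K$.

This combination corresponds to a pair $(\varphi,V)\in\mathcal A$. Maximizing it over $\mathcal K$ gives
$$\max_{z\le1}\varphi(z,0)+12\max_{z\le R}[d_\varphi(z)]_+<V(0,1).$$
Take $\delta$ slightly larger than the second maximum. □

The next lemma hides that direction exactly, by adding only a small concave function. For $S\subseteq[n]$ and $x\in\mathbb R_+^n$, write $s=\sum_ix_i$ and $v=\sum_{i\in S}x_i$.

**Lemma 3** Let $1\le R<\infty$ and $\delta>0$, and let $\varphi\in C^2(\mathbb R^2_+)$ satisfy $d_\varphi<\delta$ on $[0,R]$. There is $\varepsilon>0$ such that the following holds for all $n\ge k\ge1$.

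On $Q=[0,3R/k]^n$ there is a function $H$ with $H(x)\le\varphi(s,0)+11\delta s$. For each $S\subseteq[n]$ of size $k$, there is a nonnegative monotone concave function $\Theta_S\in C^2(Q)$ such that
$$F_S(x):=\varphi(s-v,v)+\Theta_S(x)$$
has these properties.

(1) $F_S=H$ near every point with $s\le R$ and $v<\varepsilon$.

(2) On $\{s\le R\}$, the first partial derivatives of $F_S$ are $O(1)$ and $\|\nabla^2F_S\|=O(n)$. The constants depend only on $\varphi,R,\delta$.

(3) If $\varphi$ is constant on $\{u+v\ge R\}$, then also $F_S=H$ on $\{s>R\}$, and the bounds in (2) hold on all of $Q$.

**Proof** We proceed in four steps.

**Step 1: A correction that removes the dependence on $S$.** Choose $R'>R$ with $d_\varphi<\delta$ on $[0,R']$. Let $\zeta:\mathbb R_+\to[0,1]$ be smooth, equal to $1$ near $[0,R]$, and equal to $0$ on $[R',\infty)$. For $0\le v\le s$, set
$$r(s,v)=\zeta(s)\big(\varphi(s,0)-\varphi(s-v,v)\big).$$
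This $C^2$ function has compact support, and $r(s,0)=0$ and $r_v(s,0)=-\zeta(s)d_\varphi(s)\ge-\delta$. Let $L$ bound its first and second partial derivatives in absolute value. Then
$$|r_s|\le Lv,\qquad|r_v-r/v|\le Lv,\qquad r/v\ge-\delta-Lv.\tag{5}$$

Fix a smooth nonincreasing function $j$ with $j=1$ on $(-\infty,0]$, $j=0$ on $[1/2,\infty)$, and $|j'|\le3$. For small $\varepsilon>0$, put $\ell=\ln(1/\varepsilon)$ and define
$$\eta(0)=0,\qquad\eta'(v)=j\Big(\frac{\ln(v/\varepsilon)}{\ell}\Big),\qquad\chi(v)=\frac{\eta(v)}v.$$
The function $\eta$ is concave and at most $\sqrt\varepsilon$, and $\eta''$ vanishes outside $[\varepsilon,\sqrt\varepsilon]$. Moreover, $\chi=1$ on $[0,\varepsilon]$, and
$$0\le\eta'\le\chi\le1,\quad|\chi'|\le\frac\chi v,\quad\chi\le\frac{2\sqrt\varepsilon}{v+\varepsilon},\quad|\eta''|\le\frac6{\ell(v+\varepsilon)}.\tag{6}$$
The correction is $E(s,v)=\chi(v)r(s,v)$.

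**Step 2: Derivatives of the correction.** From $\eta=v\chi$ and Formulas (5) and (6),
$$\begin{aligned}
|E_s|&\le L\eta\le L\sqrt\varepsilon,\\
E_v&=\eta'\,r/v+\chi\,(r_v-r/v)\ge-\delta-2L\sqrt\varepsilon,\\
|E_{sv}|&=|\chi'r_s+\chi r_{sv}|\le2L\chi,\\
E_{vv}&=\eta''\,r/v+2\chi'(r_v-r/v)+\chi r_{vv}\le|\eta''|(\delta+L\sqrt\varepsilon)+3L\chi .
\end{aligned}$$
The last inequality uses $\eta''\le0$. Also, $E_{ss}=\chi r_{ss}$ tends to $0$ uniformly as $\varepsilon\to0$. Indeed, $r_{ss}$ is bounded, uniformly continuous, and zero at $v=0$, while $\chi\to0$ uniformly on $[v_0,\infty)$ for each $v_0>0$.

Let $\gamma=\delta\mathrm e^{-R'}$. For real $a,b$ we have $2|E_{sv}ab|\le\gamma a^2/2+8L^2\chi b^2/\gamma$. Since $\sqrt\varepsilon=o(1/\ell)$, every sufficiently small $\varepsilon$ gives
$$E_{ss}a^2+2E_{sv}ab+E_{vv}b^2\le\delta\mathrm e^{-s}a^2+\frac{7\delta}{\ell}\cdot\frac{b^2}{v+\varepsilon}.\tag{7}$$
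Here we used $\gamma\le\delta\mathrm e^{-s}$ for $s\le R'$. For $s>R'$ the left side is zero.

Fix such an $\varepsilon$, small enough that also $3L\sqrt\varepsilon\le\delta$ and $7\ln(1+3R/\varepsilon)\le8\ell$. This choice does not depend on $n$ or $k$.

**Step 3: One concave function dominates the correction for every $S$.** On $Q$, define
$$K(x)=2\delta s+\delta(1-\mathrm e^{-s})+\frac{7\delta}\ell\sum_{i=1}^n\int_0^{x_i}\ln\frac{3R+\varepsilon}{kt+\varepsilon}\,\mathrm dt.$$
It does not depend on $S$, and $2\delta\le\partial_iK\le11\delta$. For $h\in\mathbb R^n$, put $a=\sum_ih_i$ and $b=\sum_{i\in S}h_i$. Then
$$h^{\mathrm T}\nabla^2K(x)h=-\delta\mathrm e^{-s}a^2-\frac{7\delta}\ell\sum_{i=1}^n\frac{h_i^2}{x_i+\varepsilon/k}.$$
Since $\sum_{i\in S}(x_i+\varepsilon/k)=v+\varepsilon$, the Cauchy–Schwarz inequality gives
$$\frac{b^2}{v+\varepsilon}\le\sum_{i\in S}\frac{h_i^2}{x_i+\varepsilon/k}.$$
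Together with Formula (7), this shows that $\Theta_S(x):=E(s,v)+K(x)$ is concave. Its partial derivatives are at least $2\delta-\delta-3L\sqrt\varepsilon\ge0$, and $\Theta_S(0)=0$. Hence it is monotone and nonnegative.

**Step 4: Agreement.** Set $H(x)=\varphi(s,0)+K(x)$. Then $H\le\varphi(s,0)+11\delta s$, and
$$F_S-H=\big(1-\zeta(s)\chi(v)\big)\big(\varphi(s-v,v)-\varphi(s,0)\big).$$
This proves the identities in (1) and (3). Finally, $F_S$ is a fixed $C^2$ function of $(s,v)$ plus a separable function with first derivatives $O(1)$ and second derivatives $O(k)$. This gives (2). In the case (3), $F_S$ equals $K$ plus a constant on $\{s>R\}$, so the bounds hold there too. □

**Lemma 4** Suppose that $(\varphi,V)\in\mathcal F_2$ and $\delta>0$ satisfy Formula (4). If $R=\infty$, assume also that $\mathcal F=\mathcal S(\rho,\alpha,\beta)$ and that $\varphi$ is flat. Then there are $G,c_0>0$ such that the following holds for infinitely many $n$.

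There are a scaled cardinality polytope $\mathcal X$ and a random pair $(U_S,V_S)\in\mathcal F_n$, obeying the bounds in Definition 2, for which every algorithm with at most $\mathrm e^{c_0n}$ local queries has
$$\mathbb E\Big[\sup_{\mathcal X}V_S-U_S(x)\Big]\ge\delta/2.$$

**Proof** First let $R<\infty$, and take $\varepsilon$ from Lemma 3. Put $N=\lceil2R/\varepsilon\rceil$, $n=Nk$, and
$$\mathcal X=\Big\{x\in[0,1/k]^n:\sum_ix_i\le1\Big\}.$$
Split $[n]$ into $k$ groups of size $N$. Let $S$ contain one uniformly random element of each group, chosen independently, and put $M_Sx=(s-v,v)$.

Fix a smooth nondecreasing concave map $\pi_1:\mathbb R_+\to[0,3R]$ that is the identity on $[0,2R]$ and is eventually constant. Let $\pi(x)_i=\pi_1(kx_i)/k$. By Assumption 1, the pair
$$U_S=\varphi\circ M_S+\Theta_S\circ\pi,\qquad V_S=V\circ M_S$$
belongs to $\mathcal F_n$.

For infinite reach, carry out this construction with a finite $R\ge1$ such that $\varphi$ is constant on $\{u+v\ge R\}$. Then use $U_S=F_S\circ\pi$ and $V_S=V\circ M_S\circ\pi$ instead. This pair is in the class by the closure properties in Section 2.

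In both cases $U_S=F_S\circ\pi$ near every permitted query, and $V_S(\mathbf 1_S/k)=V(0,1)$.

Fix any point of $Q$ with $s\le R$. Its value of $v$ is a sum of $k$ independent variables in $[0,3R/k]$, with mean $s/N\le\varepsilon/2$. Hoeffding's inequality gives
$$\Pr(v\ge\varepsilon)\le\exp\big(-\varepsilon^2k/(18R^2)\big)=:\mathrm e^{-2c_0n}.$$
By Lemma 3, for each fixed permitted query, $U_S$ and $H\circ\pi$ agree near that query except with probability at most $\mathrm e^{-2c_0n}$.

Fix the random bits of the algorithm and run it on $H\circ\pi$. If necessary, stop it at its query limit and give it a feasible output. Its queries and output are independent of $S$. By a union bound, with probability $1-o(1)$ the run on $U_S$ is identical and its output satisfies
$$U_S(x)=H(x)\le\max_{z\le1}\varphi(z,0)+11\delta\le V(0,1)-\delta .$$
On the remaining event $U_S(x)=O(1)$, by Lemma 3 (2). This proves the gap for large $k$.

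Finally, replace $\mathcal X$ by $\sqrt k\,\mathcal X$ and substitute $x/\sqrt k$ in both functions. Then $D=1$. The gradient norm becomes $O(\sqrt{n/k})$ and the Hessian norm becomes $O(n/k)$, and both are constants. □

**Theorem 1** Let $\mathcal F$ satisfy Assumption 1, and let $1\le R<\infty$. The following are equivalent.

(a) $\mathcal F$ is attainable offline with $\mathrm e^{o(n)}$ local queries.

(b) $\mathcal F$ has a certificate.

(c) An online algorithm with one gradient query per round satisfies Formula (3) for every dimension, action set, horizon, budget, and cost distribution.

If they hold, Algorithm 1 is such an algorithm, and $O(G^2D^2/\varepsilon^2)$ gradients suffice for offline error $\varepsilon$. If they fail, some fixed offline error requires $\mathrm e^{\Omega(n)}$ queries for infinitely many $n$. Any online algorithm with fewer queries in total then has regret $\Omega(T)$, even with zero costs.

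**Proof** Lemma 1 shows that (b) implies (c). Given (c), repeat one utility with zero costs for $T=\lceil(6GD/\varepsilon)^2\rceil$ rounds and return a uniformly random action. This gives (a).

If (b) fails, Observation 1 and Lemma 2 with $\mathcal A=\mathcal F_2$ give Formula (4). Lemma 4 then shows that (a) fails, with the stated query bound. For the online lower bound, use $(U_S,V_S)$ in every round and apply Lemma 4 to each action. □

Assumption 1 (3) cannot be dropped. The pairs $(U,U)$ with $U$ a polynomial of degree at most two satisfy the other conditions. They are attainable, because one local query reveals $U$. They have no certificate, as $\varphi=v^2$ shows.

**Corollary 1** Let $R<\infty$, and let $\mathcal F^1,\dots,\mathcal F^J$ be attainable classes with monotone utilities, each satisfying Assumption 1. Suppose $U_t=\sum_jU_t^j$ and $V_t=\sum_jV_t^j$, where $(U_t^j,V_t^j)\in\mathcal F^j_n$ and $\|\nabla U_t^j\|\le G$. With one gradient of each summand per round, Formula (3) holds with $JG$ in place of $G$.

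**Proof** By Theorem 1 and Observation 1, each class has a certificate in which $\nu$ is the unit mass at $1$. Add the $J$ inequalities (1), and use the sum of the $J$ gradient estimates in Algorithm 1. The proof of Lemma 1 applies unchanged. □

Thus the combined guarantees known for submodular plus linear [15] and submodular plus concave [5] functions have an analogue for all these classes. Access to the sum alone is weaker, as we now show.

We say that $(\alpha,\beta)$ is attainable if $\mathcal S(\rho,\alpha,\beta)$ is. A certificate implies attainability for $R=\infty$ as well, by Lemma 1. For a measure $w$, write $W(s)=w([0,s])$.

**Lemma 5** Let $R\in[1,\infty]$. If $(\alpha,\beta)$ is attainable, there is a finite measure $w\ge0$ on $[0,R]\cap\mathbb R$ with $\|w\|\ge\beta$ such that
$$\beta s+(1-s)W(s)\le\min\{s,1\}\qquad(s>0),\tag{8}$$
$$\alpha s+W(s)-\rho\int_0^sW(z)\,\mathrm dz\le\min\{s,1\}\qquad(s>0),\tag{9}$$
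$$\|w\|+(1-\rho)(s-W(s))\le1\qquad(0<s<1).\tag{10}$$

**Proof** Apply Lemma 2 to the pairs with flat utility. Lemma 4 excludes its second alternative. By monotonicity, some $w$ therefore satisfies
$$V(0,1)\le\varphi(1,0)+\int d_\varphi\,\mathrm dw$$
for all these pairs. We insert three flat test functions and let $\tau\downarrow0$, using dominated convergence.

Call a smooth compactly supported $g:\mathbb R_+\to[0,1]$ a *profile* if it is at least $\rho$ on an initial interval and nonincreasing afterwards. A profile satisfies $g(z)\ge\rho g(z')$ for $z\le z'$. Let $a$ be smooth and concave, with $a(0)=0$, $a'=1$ on $[0,s]$, and $a'=0$ on $[s+\tau,\infty)$.

First take $\theta(u,v)=a(u+sv)$ and $V=\beta\theta$. Then $\theta(0,1)=s$ and $d_\theta=(s-1)a'$, which gives Formula (8). Dividing it by $s$ and letting $s\to\infty$ gives $\|w\|\ge\beta$.

Next choose $\psi$ such that $\psi'$ is a profile, $\psi(0)=0$, $\psi'(0)=\rho$, $\psi(1)\ge1-\tau$, and $\psi(\infty)=1$. Take
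$$f(u,v)=a(u)+\psi(v)\big(a(\infty)-a(u)\big),\qquad V=\alpha f.$$
The partial derivatives $a'(u)(1-\psi(v))$ and $\psi'(v)(a(\infty)-a(u))$ show that $f$ is monotone and $\rho$-weakly DR-submodular. Moreover, $f(0,1)\to s$ and $d_f(z)\to\rho[s-z]_+-\mathbf 1_{[0,s]}(z)$. Since $\int[s-z]_+\,\mathrm dw=\int_0^sW$, we obtain Formula (9).

Finally, take $f(u,v)=\int_0^{u+\tau v}g$ and $V=0$. Here $g$ is a profile equal to $\rho$ on $[0,s]$ and to $1$ on $[s+\tau,1/\tau]$. In the limit,
$$0\le\rho s+1-s-\rho W(s)-(\|w\|-W(s)),$$
which is Formula (10). □

**Lemma 6** Let $w\ge0$ have bounded support and mass $\beta\le1$, and suppose it satisfies Formula (8). Let $x,y\in\mathbb R_+^n$.

(1) Every nonnegative monotone concave $\theta\in C^2$ satisfies
$$\beta\theta(y)\le\theta(x)+\int\langle\nabla\theta(zx),y-x\rangle\,\mathrm dw(z).$$

(2) Suppose also that $\alpha\le\beta$ and that Formula (9) holds with $\rho=1$. Then every nonnegative monotone DR-submodular $f\in C^2$ satisfies
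$$\alpha f(y)\le f(x)+\int\langle\nabla f(zx),y-x\rangle\,\mathrm dw(z).$$

**Proof** Let $[0,Z]$ contain the support of $w$, with $Z\ge1$. Formula (8) implies $W(s)\le\min\{s,1\}$, and in particular $W(0)=0$.

(1) Put $a(z)=\theta(zx)$. By concavity,
$$\langle\nabla\theta(zx),y-x\rangle\ge\theta(y)-a(z)-(1-z)a'(z).$$
It suffices to prove $\int(a+(1-z)a')\,\mathrm dw\le a(1)$, which is linear in $a$. On $[0,Z]$, the nonnegative nonincreasing function $a'$ is the integral of the indicators of its superlevel sets, and these sets are intervals $[0,s]$. So it is enough to check nonnegative constants and the functions $a(z)=\min\{z,s\}$, with $a'=\mathbf 1_{[0,s]}$. The first case is $\beta\le1$, and the second is Formula (8).

(2) Put $a(z)=f(zx)$, $m(z)=f(zx+y)$, and $p=m-a\ge0$. Both $a'$ and $m'$ are nonincreasing, and $0\le m'\le a'$. Also $\langle\nabla f(zx),y\rangle\ge p(z)$. We have
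$$\int p\,\mathrm dw=\beta p(Z)+\int_0^ZW(a'-m'),\qquad f(y)=a(0)+p(Z)+\int_0^Z(a'-m').$$
Drop the nonnegative terms $(1-\alpha)a(0)$ and $(\beta-\alpha)p(Z)$. The right side of the claim minus its left side is then at least
$$\int_0^1a'-\int a'\,\mathrm dw-\int_0^Z(\alpha-W)(a'-m').$$
Decompose $a'$ and $m'$ into superlevel sets at a common level. This reduces the problem to $a'=\mathbf 1_{[0,s]}$ and $m'=\mathbf 1_{[0,r]}$ with $0\le r\le s$, where the expression equals
$$\min\{s,1\}-W(s)-\int_r^s(\alpha-W).$$
This is concave in $r$, because $W$ is nondecreasing. It is nonnegative at $r=s$, and at $r=0$ by Formula (9). □

**Theorem 2** Let $\rho\in(0,1]$ and $R\in[1,\infty]$.

(1) The largest attainable $\alpha$ is $1-\mathrm e^{-\rho}$. The pair $(1-\mathrm e^{-\rho},\beta)$ is attainable if and only if $\beta\le1-\mathrm e^{-\rho}$.

(2) The largest attainable $\beta$ is
$$1-\frac{1-\rho}{(1+\sqrt{1-\rho})^2}.$$

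**Proof** (1) The positive part uses the weights of Ref. [7]. As in Ref. [4], $U=f+\theta$ satisfies
$$U(y)-U(p)\le U(p+y)-U(p)\le\frac1\rho\langle\nabla U(p),y\rangle .$$
With $\mathrm dw=\mathrm e^{\rho(z-1)}\mathrm dz$ on $[0,1]$, integration by parts gives
$$U(x)+\int\langle\nabla U(zx),y-x\rangle\,\mathrm dw\ge(1-\mathrm e^{-\rho})U(y)+\mathrm e^{-\rho}U(0).$$

For the converse, take $w$ from Lemma 5. The function $W^\circ$ that satisfies Formula (9) with equality is given by
$$\rho W^\circ(s)=\begin{cases}(1-\alpha)(\mathrm e^{\rho s}-1),&s\le1,\\ \alpha+\big((1-\alpha)\mathrm e^\rho-1\big)\mathrm e^{\rho(s-1)},&s\ge1.\end{cases}$$
Put $I(s)=\int_0^s(W^\circ-W)$. Formula (9) says that $W^\circ-W\ge\rho I$. Hence $\mathrm e^{-\rho s}I(s)$ is nondecreasing, and $0\le\rho I\le W^\circ$.

If $\alpha>1-\mathrm e^{-\rho}$, then $W^\circ\to-\infty$, a contradiction. If $\alpha=1-\mathrm e^{-\rho}$, then $W^\circ$ is bounded, so $\mathrm e^{-\rho s}I(s)\to0$. This forces $I\equiv0$ and $W=W^\circ$. Formula (8) gives $(1-s)W(s)/s\le1-\beta$ for $s<1$. Letting $s\downarrow0$ yields $1-\alpha\le1-\beta$.

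(2) Put $q=1-\beta$. Formula (8) gives $W(s)\le qs/(1-s)$ for $s<1$. Together with Formula (10) and $\|w\|\ge\beta$, this yields
$$q\ge(1-\rho)\sup_{0<s<1}\Big(s-\frac{qs}{1-s}\Big)=(1-\rho)(1-\sqrt q)^2,$$
which is the stated upper bound.

Now suppose equality holds, and take $\alpha=0$. If $\rho=1$, Lemma 6 applies to the unit mass at $1$. Otherwise $0<q<1/4$. Let $w$ have density
$$\omega(z)=\min\{q/(1-z)^2,\lambda\}\quad\text{on }[0,1),$$
where $\lambda\ge1$ is chosen so that $\|w\|=\beta$. This is possible because the mass is $2\sqrt q-q\le\beta$ at $\lambda=1$ and tends to infinity with $\lambda$. Formula (8) holds, so Lemma 6 (1) handles $\theta$.

For $f$, put $a(z)=f(zx)$, $z_1=1-\sqrt q$, and $h=\max_{[z_1,1]}a'$. On $[0,z_1]$ we have $\omega\le1$ and $a'\ge\rho h$. On $[z_1,1)$ we have $\omega\ge1$ and $a'\le h$. The integrals of $1-\omega$ over these intervals are $(1-\sqrt q)^2$ and $q-(1-\sqrt q)^2$. Therefore
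$$f(x)+\int\langle\nabla f(zx),y-x\rangle\,\mathrm dw\ge\int_0^1a'(1-\omega)\ge h\big(q-(1-\rho)(1-\sqrt q)^2\big)=0.$$
Adding the inequalities for $f$ and $\theta$ gives a certificate. □

With separate gradients of $f_t$ and $\theta_t$, Corollary 1 gives $(1-\mathrm e^{-\rho},1)$. The loss on the concave term is therefore caused entirely by observing only the sum.

For the full trade-off at $\rho=1$, define
$$\mu(\sigma)=1+\frac1{1-\sigma}+\frac{\ln(1-\sigma)}\sigma=1+\sum_{j\ge1}\frac j{j+1}\sigma^j,$$
which increases from $1$ to $\infty$ on $[0,1)$. Also define, with $\mathrm e^{-\infty}=0$,
$$\Gamma_R(\kappa)=\max\Big\{(\kappa-1)\mathrm e^{1-R},\ \sup_{t>0}\Big(\kappa-1-\frac1t\Big)\mathrm e^{-t}\Big\}.$$
In particular, $\Gamma_1(\kappa)=\kappa-1$ for $\kappa\ge1$.

**Theorem 3** Let $\rho=1$ and $R\in[1,\infty]$. For $0\le\alpha\le\beta<1$, put $\kappa=(1-\alpha)/(1-\beta)$ and $\sigma=\mu^{-1}(\kappa)$. Then $(\alpha,\beta)$ is attainable if and only if
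$$\frac1{1-\beta}\le\Big(\kappa+\frac\sigma{1-\sigma}\Big)\mathrm e^{1-\sigma}-\Gamma_R(\kappa).\tag{11}$$
A pair with $\alpha>\beta$ is attainable if and only if $\alpha\le1-1/\mathrm e$. A pair with $\beta=1$ is attainable if and only if $\alpha=0$. Algorithm 1 achieves every attainable pair with the bounds of Formula (3).

**Proof** We proceed in four steps.

**Step 1: The extremal weights.** Put $q=1-\beta$, $h(s)=qs/(1-s)$, and
$$A=q\Big(\kappa+\frac\sigma{1-\sigma}\Big)\mathrm e^{1-\sigma}-1.$$
Formula (11) is equivalent to $A\ge q\Gamma_R(\kappa)$. Define the continuous function
$$W^*(s)=\begin{cases}h(s),&0\le s\le\sigma,\\ q\big(\kappa+\frac\sigma{1-\sigma}\big)\mathrm e^{s-\sigma}-q\kappa,&\sigma\le s\le1,\\ \alpha+A\mathrm e^{s-1},&s\ge1.\end{cases}$$
We have $h(s)-\int_0^sh=qs\mu(s)$. So $h$ satisfies Formula (9) on $(0,\sigma]$ and the reverse inequality on $[\sigma,1)$. Differentiation shows that $W^*$ satisfies Formula (9) with equality on $[\sigma,\infty)$.

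It follows that $h(s)-W^*(s)\ge\int_\sigma^s(h-W^*)$ on $[\sigma,1)$. By Grönwall's inequality, $W^*\le h$ on $[0,1)$.

**Step 2: Necessity.** Take $w$ from Lemma 5. Formula (8) gives $W\le W^*$ on $[0,\sigma]$. For $s\ge\sigma$, Formula (9) gives $W^*(s)-W(s)\ge\int_0^s(W^*-W)$. Grönwall's inequality yields $W\le W^*$ everywhere.

At $s=1+t$ with $t>0$, Formula (8) reads $W(1+t)\ge\beta-q/t$. Since $\beta-\alpha=q(\kappa-1)$,
$$A\mathrm e^t\ge q(\kappa-1-1/t).$$
Letting $t\to\infty$ also gives $A\ge0$. If $R<\infty$, then $W(R)\ge\beta$ gives $A\mathrm e^{R-1}\ge q(\kappa-1)$. Hence $A\ge q\Gamma_R(\kappa)$.

**Step 3: Sufficiency.** Suppose $A\ge q\Gamma_R(\kappa)$. Then $W^*$ is nondecreasing, and it reaches $\beta$ at a finite point $s_1\le R$. For finite $R$ this follows from the first term of $\Gamma_R$. For $R=\infty$, either $\kappa>1$ and $A>0$, or $\kappa=1$ and $W^*(1)\ge\alpha=\beta$.

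Let $w$ have distribution function $W=\min\{W^*,\beta\}$. Formula (9) holds up to $s_1$ by Step 1. It persists afterwards, because its left side then has derivative $\alpha-\beta\le0$.

Formula (8) holds for $s<1$ because $W\le h$, and at $s=1$ because $\beta\le1$. For $s>1$ it follows from the second term of $\Gamma_R$. Lemma 6 now gives a certificate, and Lemma 1 gives the online bounds.

**Step 4: The remaining pairs.** The case $\alpha>\beta$ follows from Theorem 2 (1). If $\beta=1$, Formula (8) forces $W=0$ on $[0,1)$ and $W\ge1$ on $(1,\infty)$. By right continuity $W(1)\ge1$, so Formula (9) at $s=1$ gives $\alpha=0$. A certificate for $(0,1)$ was given in Theorem 2 (2). □

The following points lie on the boundary in Formula (11), rounded to three decimals.

| $\sigma$ | Feasible queries ($R=1$) | Unrestricted queries ($R=\infty$) |
|---|---|---|
| $0$ | $(0.632,\ 0.632)$ | $(0.632,\ 0.632)$ |
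| $0.5$ | $(0.563,\ 0.729)$ | $(0.624,\ 0.767)$ |
| $0.8$ | $(0.411,\ 0.852)$ | $(0.556,\ 0.889)$ |

The regret order in Formula (3) is optimal among dimension-free bounds whenever $(\alpha,\beta)\ne(0,0)$. Let $\mathcal X$ be the nonnegative part of the unit ball in dimension $T^2$, with zero costs. Take $U_t(x)=x_{i_t}$ for independent uniform indices $i_t$. Any learner earns at most $1$ in total expectation, while the benchmark can be taken to be at least $\max\{\alpha,\beta\}\sqrt T$.

## 6 Conclusion

For every class satisfying Assumption 1 and every finite reach, a linear condition on functions of two variables decides which guarantees are possible. When it holds, boosted gradient ascent achieves the guarantee online under a stochastic budget. When it fails, exponentially many exact queries are needed offline, already on a cardinality polytope.

For weakly DR-submodular plus concave utilities, we solved this condition at both ends of the trade-off for every $\rho$, and completely for $\rho=1$. We have not obtained a closed form for the interior of the trade-off when $\rho<1$. The lower bounds concern queries, and their computational analogue for explicitly given functions remains open.
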